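# Comparing Nonnegative Einsum Models Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonnegative tensor model can now be specified by an einsum string and fit with a single general algorithm. This raises a basic question: when does a custom string subsume a standard one? We prove that no algorithm answers this question, even when the standard model is the tensor train. It is undecidable whether a given string represents every nonnegative tensor train of rank $n$ using rank $O(n)$, or rank $n^{1+o(1)}$. In the negative instances, a polynomially larger rank still leaves some tensor trains at total variation distance tending to one. Containment at some equal rank is also undecidable for real and complex einsum models and their closures. The proof rests on an exact entropy formula for the rank exponent at which one string simulates another. For the strings we study, the other five comparisons with CP, Tucker and tensor train have closed forms.

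## 1 Introduction

The structure of a nonnegative tensor factorization determines which data it can describe. Until recently, practitioners chose among a few formats, such as CP, Tucker and tensor train (TT), whose relationships could be worked out one pair at a time.

Hood and Schein (2026) lift this restriction with NNEinFact, which fits any nonnegative model written as an einsum string. They find that custom strings often outperform standard ones. On synthetic tensors generated from random strings, they attribute the failure of the standard formats to misspecification. A fitted loss, however, confounds the limits of a model with those of a local optimizer, and it concerns only the ranks that were tried. One would like to read off from two strings whether one can represent everything the other can, and at what cost in rank.

This paper shows that no general procedure does so. The obstruction already occurs for strings of the form printed in Hood and Schein's synthetic study: Tucker models in which several modes share a latent index.

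**Contributions.** We establish the following results.

i. **Undecidability.** No algorithm decides whether a string contains the tensor train at comparable rank, exactly or approximately (Theorem 3.1).

ii. **Signed and complex models.** Containment between two strings at some equal rank remains undecidable without nonnegativity, and after taking closures (Theorem 3.3).

iii. **An entropy formula.** The rank exponent of a simulation is the value of an optimization problem over joint entropies. Below that exponent, the simulation fails almost completely (Theorem 4.1).

iv. **The remaining baselines.** Both comparisons with CP, both with Tucker, and the reverse comparison with TT have explicit answers (Proposition 6.1).

## 2 Reformulating Model Comparison as Coding

Fix $M\ge2$ observed indices $\mathbf i=(i_1,\dots,i_M)$. For a string $S$, let $\mathcal M_n(S)$ be the set of tensors, of any observed dimensions, that $S$ produces from nonnegative factors when every latent index has dimension $n$. We call $n$ the *rank*. Padding with zeros shows that $\mathcal M_n(S)$ grows with $n$. Define

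$$
m_{S\to T}(n)=\min\{m:\mathcal M_n(S)\subseteq\mathcal M_m(T)\},\qquad
e(S\to T)=\limsup_{n\to\infty}\frac{\log m_{S\to T}(n)}{\log n}.
$$

We call $e(S\to T)$ the *containment exponent*, after the corresponding notion for trees (Garzón Mora and Haase, 2026).

**Example 1: Coreless strings.** Let $B$ be a set of latent indices and let $B_1,\dots,B_M\subseteq B$, with each index in at least two of these sets. The associated *coreless string* has the form

$$
y_{\mathbf i}=\sum_{x\in[n]^B}\ \prod_{v=1}^M\theta^{(v)}(i_v,x_{B_v}). \tag{1}
$$

CP has one latent index shared by all modes. TT has one index, or *bond*, between each pair of consecutive modes. The tensor ring adds a bond between the two ends.

**Example 2: Overlapping Tucker strings.** Let $A_1,\dots,A_M$ be nonempty sets of latent indices with union $E$. The associated *overlapping Tucker string* has the form

$$
\hat y_{\mathbf i}=\sum_{z\in[m]^E}\theta^{(0)}(z)\prod_{v=1}^M\theta^{(v)}(i_v,z_{A_v}). \tag{2}
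$$

Disjoint singletons give the Tucker model. Two of the sample strings of Hood and Schein are

- $T_4=$ `aP,bP,cQS,dRS,PQRS->abcd`,
- $T_6=$ `aPQR,bPQS,cPRT,dQRT,ePST,fQST,PQRST->abcdef`.

Until Section 6, $S$ is coreless and $T$ is an overlapping Tucker string.

**Codes.** Let $\mathcal Y_n\in\mathcal M_n(S)$ be the tensor whose factors are identity matrices. Its index $i_v$ ranges over $[n]^{B_v}$. Its entry is one if $\mathbf i=(x_{B_1},\dots,x_{B_M})$ for some $x$, and zero otherwise.

An *$(n,m)$-code* is a map $z:[n]^B\to[m]^E$ such that, for every $v$, the value $z(x)_{A_v}$ determines $x_{B_v}$.

**Lemma 2.1.** *The following are equivalent: (a) $\mathcal M_n(S)\subseteq\mathcal M_m(T)$; (b) $\mathcal Y_n\in\mathcal M_m(T)$; (c) an $(n,m)$-code exists. A code also gives containment when the factors of both strings are real, or complex.*

The proof is in Appendix A. A code can do more than copy indices. For instance, `aPQ,bPR,cQR,PQR->abc` at rank $m$ contains CP at rank $m^2$. To see this, write the CP index as $(x_1,x_2)$ and take $(P,Q,R)=(x_1,x_2,x_1+x_2 \bmod m)$.

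**Approximation.** Normalize two nonzero nonnegative tensors of the same shape to probability distributions $P$ and $Q$. Their *overlap* is

$$
\tau=\sum_{\mathbf i}\min\{P(\mathbf i),Q(\mathbf i)\}.
$$

Their total variation distance is $1-\tau$. By the Bretagnolle–Huber inequality, their KL divergence is at least $\ln(1/(2\tau))$.

## 3 Undecidability of Einsum Containment

Two classes of inputs are *recursively inseparable* if no algorithm that always halts accepts every member of the first and rejects every member of the second.

**Theorem 3.1.** *Let $S$ be the tensor train with the same number of modes as $T$. The following classes of overlapping Tucker strings $T$ are recursively inseparable.*

- ***Contained.*** *For some $n_0\ge2$, we have $\mathcal M_n(S)\subseteq\mathcal M_n(T)$ whenever $n$ is a power of $n_0$. Hence $\mathcal M_n(S)\subseteq\mathcal M_{n_0n}(T)$ for every $n$.*
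- ***Separated.*** *For some $\gamma>0$, all $n\ge2$ and all $m\le n^{1+\gamma}$, every nonzero tensor in $\mathcal M_m(T)$ with the shape of $\mathcal Y_n$ has overlap at most $n^{-\gamma}$ with $\mathcal Y_n$.*

*The same statement holds for the tensor ring.*

Any property that holds for the first class and fails for the second is therefore undecidable.

**Corollary 3.2.** *Given $T$, each of the following is undecidable:*

1. *whether $\mathcal M_n(\mathrm{TT})\subseteq\mathcal M_n(T)$ for some $n\ge2$;*
2. *whether $m_{\mathrm{TT}\to T}(n)=O(n)$;*
3. *whether $e(\mathrm{TT}\to T)=1$.*

*They remain undecidable if containment is only required up to a fixed total variation error smaller than one. Among strings satisfying (1), the least such $n$ has no computable bound in terms of the length of the string.*

For the last claim, Lemma 2.1 makes containment at a given rank a finite search. A computable bound would therefore decide (1).

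If $S$ may also vary, nonnegativity is not needed.

**Theorem 3.3.** *The following classes of pairs $(S,T)$ are recursively inseparable.*

- *For some $n\ge2$, the rank-$n$ model of $S$ lies in that of $T$, over each of $\mathbb R_{\ge0}$, $\mathbb R$ and $\mathbb C$.*
- *For every $n\ge2$, the tensor $\mathcal Y_n$ lies outside the closure of the complex rank-$n$ model of $T$.*

We postpone the proofs and first describe the strings behind Theorem 3.1.

**Entropy systems.** An *entropy system* $\Sigma$ consists of a finite set $E_0$ and finitely many constraints $c$. Each is a *lower* constraint $h(F_c)\ge t_c$ or an *upper* constraint $h(F_c)\le t_c$, where $F_c\subseteq E_0$ and $t_c$ is an integer. Its *size* $k_c$ is $t_c$ in the first case and $|F_c|-t_c$ in the second. We require that all sizes are positive and that the sets $F_c$ cover $E_0$.

We use two notions of solution.

- A *linear solution* of length $\ell\ge1$ is a subspace $\mathcal C\subseteq(\mathbb F_2^\ell)^{E_0}$ for which $h(F)=\dim(\mathcal C_F)/\ell$ satisfies every constraint. Here $\mathcal C_F$ is the projection onto the coordinates in $F$.
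- An *$\varepsilon$-solution* consists of finite-valued random variables $(Z_k)_{k\in E_0}$ and $K$, and a scale $\lambda>0$. The function $h(F)=H(Z_F\mid K)/\lambda$ must satisfy every constraint to within $\varepsilon$, and also $h(\{k\})\le1+\varepsilon$ for all $k$.

**The string $T_\Sigma$.** Give each constraint $c$ its own block $W^c$ of $k_c$ *symbols*, and list all symbols as $W_1,\dots,W_s$. Define the *side set* of $c$ as follows. For a lower constraint, it contains the symbols of all other constraints. For an upper constraint, it contains the symbols of all other upper constraints.

Take the tensor train with $3s+1$ modes and bonds

$$
D_1,W_1,D_2,\quad D_3,W_2,D_4,\quad\dots,\quad D_{2s-1},W_s,D_{2s}.
$$

The latent indices of $T_\Sigma$ are $d_1,\dots,d_{2s}$, $w_1,\dots,w_s$ and $(z_k)_{k\in E_0}$. In the table below, $c$ is the constraint that owns $W_b$.

| Mode $v$ | TT bonds $B_v$ | Latent indices $A_v$ of $T_\Sigma$ |
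|---|---|---|
| spacer $3b-2$ | $D_{2b-2},D_{2b-1}$ | $d_{2b-2},d_{2b-1}$ |
| sender $3b-1$ | $D_{2b-1},W_b$ | $d_{2b-1},w_b$ |
| receiver $3b$ | $W_b,D_{2b}$ | $d_{2b}$, $z_{F_c}$, and each $w_{b'}$ with $W_{b'}$ in the side set of $c$ |

There are $s+1$ spacers. Out-of-range indices are omitted at the two ends.

The spacers and senders have no spare capacity, so each receiver must recover its symbol through the shared indices $z$. The block of a lower constraint forces information into $z_{F_c}$. The block of an upper constraint occupies part of $z_{F_c}$ and limits what else can fit there.

## 4 Entropy Bounds

We first characterize the containment exponent. Call a number $e$ *feasible* for $(S,T)$ if, for every $\varepsilon>0$, there are finite-valued random variables $X=(X_b)_{b\in B}$ and $Z=(Z_k)_{k\in E}$ and a scale $\lambda>0$ such that $h=H/\lambda$ satisfies

$$
h(X_b)\le1,\qquad h(X)\ge|B|-\varepsilon,\qquad h(Z_k)\le e+\varepsilon,\qquad h(X_{B_v}\mid Z_{A_v})\le\varepsilon \tag{3}
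$$

for all $b,k,v$. The feasible numbers form a closed half-line. It contains $|B|$, since we may take every $Z_k$ equal to $X$.

**Theorem 4.1.** *The exponent $e(S\to T)$ is the least feasible number. For each $e<e(S\to T)$ there is $\gamma>0$ such that, for all $n\ge2$ and $m\le n^e$, every nonzero tensor in $\mathcal M_m(T)$ with the shape of $\mathcal Y_n$ has overlap at most $n^{-\gamma}$ with $\mathcal Y_n$.*

Exact representation and even very rough approximation thus require the same exponent. The next two lemmas connect this exponent to the word problem.

**Lemma 4.2.** *If $\Sigma$ has a linear solution of length $\ell$, then $(\mathrm{TT},T_\Sigma)$ has a $(2^\ell,2^\ell)$-code. If $1$ is feasible for $(\mathrm{TT},T_\Sigma)$, then $\Sigma$ has an $\varepsilon$-solution for every $\varepsilon>0$.*

**Lemma 4.3.** *The systems that have a linear solution are recursively inseparable from those that, for some $\varepsilon>0$, have no $\varepsilon$-solution.*

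Appendix A proves these three statements. Together they give the main result.

**Proof of Theorem 3.1.** The map $\Sigma\mapsto T_\Sigma$ is computable.

Suppose $\Sigma$ has a linear solution. Lemma 4.2 gives an $(n_0,n_0)$-code. Applying it digit by digit gives a code at each power of $n_0$. By Lemma 2.1, $T_\Sigma$ is in the contained class.

Suppose instead that $\Sigma$ has no $\varepsilon$-solution for some $\varepsilon$. Then $1$ is not feasible, so $e(\mathrm{TT}\to T_\Sigma)>1$. Apply Theorem 4.1 at a number strictly between the two. It shows that $T_\Sigma$ is in the separated class.

An algorithm separating the two classes would therefore contradict Lemma 4.3. For the tensor ring, give the two end spacers a common bond $D_0$ and a common index $d_0$. The proof of Lemma 4.2 is unchanged. ∎

## 5 Related Work

Comparisons between tensor formats have mostly concerned particular families. Buczyńska et al. (2015) compare tensor trains with balanced trees, Ye and Lim (2018) compare ranks across graphs, and Glasser et al. (2019) compare formats for probability distributions. The closest formulations to ours are those of Garzón Mora and Haase (2026), who study containment between tree network varieties, and Christandl et al. (2024), who study conversions between networks on hypergraphs. Our results show that these programs cannot lead to a decision procedure for all einsum strings. We use the correspondence between nonnegative networks and graphical models described by Robeva and Seigal (2019).

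Earlier undecidability results for tensor networks take specific tensors as input and quantify over arbitrarily large networks built from them (Morton and Biamonte, 2012; Kliesch et al., 2014). Our input is a finite contraction pattern with no numerical entries.

The closest technical work is in information theory. Herrmann (1995) encodes word problems in database dependencies. Li (2023) and Kühne and Yashfe (2022) prove undecidability for network coding and for entropic matroids. Yashfe (2025) proves that membership in the closure of the entropy cone is undecidable. The constraints in Lemma 4.3 are the Dowling-type configurations used in the last two papers, and the obstruction to approximate solutions is in substance Yashfe's. We give a direct proof using the copying method of Zhang and Yeung (1998), because we need that obstruction paired with exact linear solutions. The group-theoretic input is a variant of the theorem of Slobodskoi (1981).

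Theorem 4.1 parallels entropy descriptions of network capacity (Yan et al., 2012) and zero-error results for a single encoder (Langberg and Effros, 2011). Chan and Grant (2008) turn entropy constraints into networks. Our blocks of symbols adapt the auxiliary messages that Maleki et al. (2014) use for linear index coding.

The new steps are the passage from approximate einsum containment to entropy, the reduction with the tensor train as the fixed baseline, and the argument that forces limits of complex factorizations to yield codes.

## 6 Comparison with the Standard Models

There are six ways to compare an overlapping Tucker string with CP, Tucker and TT. Theorem 3.1 concerns one of them. The other five are explicit.

For $J\subseteq[M]$, write $A_J=\bigcup_{v\in J}A_v$, and abbreviate $[M]\setminus\{v\}$ by $-v$. Put

$$
\mu(J)=\max_{\emptyset\ne J'\subseteq J}\frac{|J'|}{|A_{J'}|}.
$$

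**Proposition 6.1.** *Every overlapping Tucker string $T$ satisfies*

$$
\begin{aligned}
e(T\to\mathrm{CP})&=\min_v|A_{-v}|,\\
e(T\to\mathrm{Tucker})&=\max_v\ \min\{|A_v|,|A_{-v}|\},\\
e(T\to\mathrm{TT})&=\max_{1\le j<M}\ \min\{|A_{\{1,\dots,j\}}|,|A_{\{j+1,\dots,M\}}|\},\\
e(\mathrm{CP}\to T)&=1/\min_v|A_v|,\\
e(\mathrm{Tucker}\to T)&=\min\Big\{\mu([M]),\ \min_v\max\Big\{\mu(-v),\tfrac{M-1}{|A_v|}\Big\}\Big\}.
\end{aligned}
$$

**The sample strings.** These formulas quantify the misspecification in Hood and Schein's examples.

| | $T\to$ CP | $T\to$ Tucker | $T\to$ TT | CP $\to T$ | Tucker $\to T$ |
|---|---|---|---|---|---|
| $T_4$ | 3 | 2 | 2 | 1 | 2 |
| $T_6$ | 5 | 3 | 5 | 1/3 | 6/5 |

For example, a tensor train needs rank $n^5$ to represent all of $\mathcal M_n(T_6)$. Individual cases of the sixth comparison can still be easy. Storing the five TT bonds in $Q,P,R,T,S$, in that order, shows that $\mathcal M_n(\mathrm{TT})\subseteq\mathcal M_n(T_6)$.

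## 7 Discussion and Conclusion

Einsum strings admit a general fitting algorithm, but no general algorithm compares the models they define. In particular, no computable rule based on parameter counts, cuts or flattening ranks decides whether a string subsumes the tensor train at comparable rank. Testing equal-rank containment up to a computable rank is not enough either.

These are worst-case results, and our strings have many modes and a large core. Three questions remain open here:

- Is equal-rank containment decidable when it is required at *every* rank?
- Can the exponent be approximated to a prescribed accuracy?
- Does undecidability persist when each latent index occurs in only two factors?

## A Proofs of Theoretical Results

Logarithms are in base two. We begin by extracting random variables from an approximate factorization.

**Lemma A.1.** *Suppose a tensor in $\mathcal M_m(T)$ has overlap $\tau>0$ with $\mathcal Y_n$. Then there are random variables $X\in[n]^B$ and $Z\in[m]^E$ with*

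$$
H(X)\ge|B|\log n-\log(1/\tau),\qquad H(X_{B_v}\mid Z_{A_v})\le\log(1/\tau)\quad\text{for all }v.
$$

**Proof.** Normalize the summands of (2) to a distribution $Q(z,\mathbf i)$. Only one factor involves $i_v$, so $Q(i_v\mid z,\mathbf i_{-v})$ is a kernel $\kappa_v(i_v\mid z_{A_v})$. Let $P$ be the normalization of $\mathcal Y_n$, and define the distribution

$$
Q'(z,\mathbf i)=Q(z\mid\mathbf i)\,\min\{P(\mathbf i),Q(\mathbf i)\}/\tau .
$$

Under $Q'$, we have $\mathbf i=(X_{B_v})_v$ for a unique $X$. Each value of $X$ has probability at most $n^{-|B|}/\tau$, which gives the first bound.

Every latent index of $S$ occurs in two modes, so under $Q'$ the index $i_v$ is a function of $\mathbf i_{-v}$. Since $Q'\le Q/\tau$, the chain rule for KL divergence gives

$$
\log\frac1\tau\ \ge\ \mathrm{KL}(Q'\|Q)\ \ge\ \mathbb E_{Q'}\log\frac{Q'(i_v\mid Z,\mathbf i_{-v})}{\kappa_v(i_v\mid Z_{A_v})}\ =\ \mathbb E_{Q'}\log\frac1{\kappa_v(X_{B_v}\mid Z_{A_v})}.
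$$

By Gibbs' inequality, the last term is at least $H(X_{B_v}\mid Z_{A_v})$. ∎

### Proof of Lemma 2.1

Statement (a) implies (b) because $\mathcal Y_n\in\mathcal M_n(S)$.

Given (b), apply Lemma A.1 with $\tau=1$. Then $X$ is uniform, and $Z_{A_v}$ determines $X_{B_v}$. Choosing for each $x$ any $z(x)$ that occurs with it gives (c).

Given (c), let $f_v$ satisfy $f_v(z(x)_{A_v})=x_{B_v}$. The code is injective because the sets $B_v$ cover $B$. For a tensor (1), take the core of $T$ to be the indicator of the image of the code, and take its $v$th factor to be $\theta^{(v)}(i_v,f_v(z_{A_v}))$. Then (2) equals (1). This also works for real or complex factors. ∎

### Proof of Theorem 4.1

**Lower bound.** Suppose $e$ is not feasible, so that (3) has no solution for some $\varepsilon>0$. Let $n\ge2$ and $m\le n^e$. If a tensor in $\mathcal M_m(T)$ had overlap at least $n^{-\varepsilon}$ with $\mathcal Y_n$, Lemma A.1 would solve (3) with $\lambda=\log n$. Hence all overlaps are smaller than $n^{-\varepsilon}$. In particular, $m_{S\to T}(n)>n^e$.

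**Typical sequences.** Now let $e$ be feasible, and take a solution of (3) for a small $\varepsilon$. Draw $L$ independent copies and put $\Lambda=2^{L\lambda}$. Call an outcome *typical* if, for every set $G$ of the variables, the observed sequence of values of $G$ has probability between $\Lambda^{-h(G)-\varepsilon}$ and $\Lambda^{-h(G)+\varepsilon}$.

For large $L$, the typical outcomes have total probability at least $1/2$, by the law of large numbers. Among typical outcomes:

- each $X_b$ takes at most $\Lambda^{1+\varepsilon}$ values;
- each $Z_k$ takes at most $\Lambda^{e+2\varepsilon}$ values;
- $X$ takes at least $\frac12\Lambda^{|B|-2\varepsilon}$ values;
- each value of $Z_{A_v}$ occurs with at most $\Lambda^{3\varepsilon}$ values of $X_{B_v}$.

**Building a code.** Put $n=\lceil\Lambda^{1+\varepsilon}\rceil$, and label the typical values of each $X_b$ injectively by elements of $\mathbb Z_n$. The typical values of $X$ form a set $\Omega\subseteq\mathbb Z_n^B$ of density $\delta\ge\Lambda^{-O(\varepsilon)}$. By a union bound, $O(\delta^{-1}|B|\log n)$ random translates of $\Omega$ cover $\mathbb Z_n^B$ with positive probability. Fix such a cover.

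To encode $x$, choose a translate that contains it. Then choose a typical outcome for the corresponding point of $\Omega$. Form a header that records the translate and, for each $v$, which of the at most $\Lambda^{3\varepsilon}$ candidates for $X_{B_v}$ occurs. Store $Z_k$ together with the whole header in latent index $k$.

Every $A_v$ is nonempty, so every mode sees the header and can recover $x_{B_v}$. The header takes at most $\Lambda^{O(\varepsilon)}$ values for large $L$. Thus $m_{S\to T}(n)\le n^{e+O(\varepsilon)}$.

Consecutive values of $n$ obtained in this way have bounded ratio, and $m_{S\to T}$ is nondecreasing. Letting $L\to\infty$ and then $\varepsilon\to0$ gives $e(S\to T)\le e$. ∎

In the next two proofs, $\approx$, $\lesssim$ and $\gtrsim$ denote relations that hold up to an additive $O(\varepsilon)$. The constants depend on the instance, but not on the random variables or on $\lambda$. We say that $G$ *determines* $G'$ if $h(G'\mid G)\approx0$. This relation is transitive over any bounded number of steps.

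### Proof of Lemma 4.2

**From a linear solution to a code.** Identify each alphabet with $\mathbb F_2^\ell$. For each constraint, choose a linear map $\phi_c:(\mathbb F_2^\ell)^{k_c}\to(\mathbb F_2^\ell)^{E_0}$ as follows.

- For a lower constraint, $\phi_c$ takes values in $\mathcal C$ and remains injective after projection to $F_c$. This is possible because $\dim\mathcal C_{F_c}\ge k_c\ell$.
- For an upper constraint, $\phi_c$ remains injective after projection to $F_c$ and reduction modulo $\mathcal C_{F_c}$. This is possible because $\mathcal C_{F_c}$ has codimension at least $k_c\ell$.

Encode by

$$
d_j=D_j,\qquad w_b=W_b,\qquad z=\sum_c\phi_c(W^c). \tag{4}
$$

Spacers and senders read their bonds directly, and each receiver reads its $D$-bond.

A receiver for a lower constraint $c$ knows all other blocks. It subtracts their terms from $z_{F_c}$ and recovers $W^c$.

A receiver for an upper constraint $c$ subtracts the terms of the other upper constraints. It then reduces modulo $\mathcal C_{F_c}$, which removes all terms of lower constraints, and recovers $W^c$.

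**From feasibility to an approximate solution.** Take a solution of (3) with $e=1$, and name its variables after the corresponding indices. The first two conditions of (3) imply that any $j$ bonds have entropy $\approx j$, even conditionally on any set of other bonds.

For a spacer or sender, $|A_v|=|B_v|$. Hence

$$
h(Z_{A_v}\mid X_{B_v})=h(Z_{A_v})+h(X_{B_v}\mid Z_{A_v})-h(X_{B_v})\approx0 .
$$

So $D=(D_j)_j$ determines every $d_j$, and $(D,W_b)$ determines $w_b$.

Let $K_c$ consist of $D$ and the side set of $c$. The decoding conditions at the receivers now give $h(W^c\mid z_{F_c},K_c)\approx0$. Also $h(W^c\mid K_c)\approx k_c$. By the symmetry of conditional mutual information,

$$
h(z_{F_c}\mid K_c)-h(z_{F_c}\mid K_c,W^c)\approx k_c. \tag{5}
$$

Let $K$ consist of $D$ and the blocks of all upper constraints.

For a lower constraint, $K$ is part of $K_c$. Thus (5) gives

$$
h(z_{F_c}\mid K)\ge h(z_{F_c}\mid K_c)\gtrsim k_c=t_c.
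$$

For an upper constraint, $K=(K_c,W^c)$. Thus (5) gives

$$
h(z_{F_c}\mid K)\lesssim|F_c|-k_c=t_c.
$$

Finally, $h(z_k\mid K)\le1+\varepsilon$. So $(z,K)$ is an $O(\varepsilon)$-solution. ∎

### Proof of Lemma 4.3

We use two published results.

**(F1)** (Gurevich, 1966.) Consider implications $u_1=u_1'\wedge\dots\wedge u_r=u_r'\Rightarrow u=u'$ between nonempty words. Those valid in all semigroups are recursively inseparable from those that fail in some finite semigroup.

**(F2)** (Krstić and McCool, 1999.) If $R$ is a finitely presented ring, the Steinberg group $\mathrm{St}_4(R)$ is finitely presented.

Here $\mathrm{St}_4(R)$ has generators $g_{ij}(f)$, for $f\in R$ and distinct $i,j\in[4]$. Its relations are

$$
\begin{aligned}
g_{ij}(f)\,g_{ij}(f')&=g_{ij}(f+f'),\\
[g_{ij}(f),g_{jk}(f')]&=g_{ik}(ff') &&\text{for distinct }i,j,k,\\
[g_{ij}(f),g_{kl}(f')]&=1 &&\text{for }j\ne k,\ i\ne l.
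\end{aligned}
$$

**From semigroups to groups.** Let $R=\mathbb Z\langle\xi,\eta,\zeta\rangle$ be the free ring. The Steinberg relations effectively express every $g_{ij}(f)$ through the generators with $f\in\{1,\xi,\eta,\zeta\}$. By (F2), we may fix once and for all a finite presentation on those generators.

Given an implication in letters $a_0,\dots,a_{k-1}$, regard its words as elements of $R$ by substituting $\xi\eta^i\zeta$ for $a_i$. Let $\Gamma$ be $\mathrm{St}_4(R)$ with the added relations $g_{ij}(u_l-u_l')=1$, for all $l$ and all $i\ne j$. Put $g=g_{12}(u-u')$.

Suppose the implication is valid. Then $u-u'$ lies in the two-sided ideal generated by the elements $u_l-u_l'$. By the Steinberg relations, the set of $f$ with $g_{ij}(f)=1$ in $\Gamma$ for all $i\ne j$ is a two-sided ideal. Hence $g=1$.

Suppose the implication fails in a finite semigroup. Adjoin an identity, and let the semigroup act faithfully by left multiplication on its algebra $\mathbb A$ over $\mathbb F_2$. Define three maps on $\mathbb A^k$:

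- $\zeta$ sends $(y_0,\dots,y_{k-1})$ to $(a_0y_0,\dots,a_{k-1}y_0)$;
- $\eta$ is the left cyclic shift;
- $\xi$ keeps the first coordinate and sets the others to zero.

Then $\xi\eta^i\zeta$ acts as $a_i\oplus0$. The resulting homomorphism from $R$ to a finite ring kills every $u_l-u_l'$, but not $u-u'$. Sending each $g_{ij}(f)$ to the corresponding elementary matrix maps $\Gamma$ to a finite group in which $g\ne1$.

Finally, present $\Gamma$ as a semigroup by adding letters for inverses and for the identity. Add a letter for each prefix of each word in the relations and of $g$, and merge letters that are declared equal. All relations now have the form $ab=c$, with $a,b,c$ letters. Let $p$ and $q$ be the letters for $g$ and the identity.

In the valid case, the relations rewrite $p$ into $q$. In the finitely failing case, they hold in a finite group $G$ in which $p\ne q$.

**The system.** Introduce variables $V_1,\dots,V_5$, and a variable $U^a_{ij}$ for each letter $a$ and each ordered pair of distinct $i,j\in[5]$. Each variable stands for its own pair of elements of $E_0$. Impose

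$$
\begin{aligned}
&h(V_1,\dots,V_5)\ge10, &&\text{(C1)}\\
&h(V_i,V_j,U^a_{ij})\le4,\qquad h(V_j,U^a_{ij})\ge4, &&\text{(C2)}\\
&h(U^a_{ij},U^b_{jk},U^c_{ik})\le4\quad\text{for each relation }ab=c\text{ and distinct }i,j,k, &&\text{(C3)}\\
&h(U^p_{12},U^q_{12})\ge3. &&\text{(C4)}
\end{aligned}
$$

This system is computable from the implication. By (F1), it suffices to give a linear solution in the finitely failing case and to exclude $\varepsilon$-solutions for small $\varepsilon$ in the valid case.

**A finite group gives a linear solution.** Put $\ell=|G|$. Let the $V_i$ range freely over $\mathbb F_2[G]^2$, and set $U^a_{ij}=V_i+aV_j$. Constraints (C1) and (C2) are immediate. Constraint (C3) follows from $U^c_{ik}=U^a_{ij}+aU^b_{jk}$.

The kernel of $p+q$ on $\mathbb F_2[G]$ consists of the functions that are constant on the orbits of $p^{-1}q$. Each orbit has at least two elements. So $p+q$ has rank at least $\ell$ on $\mathbb F_2[G]^2$. The pair $(U^p_{12},U^q_{12})$ therefore ranges over a space of dimension at least $2\ell+\ell$, which is (C4).

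**Consequences of an approximate solution.** Now assume the valid case, and suppose an $\varepsilon$-solution exists. All entropies below are conditional on $K$.

Each variable has entropy $\lesssim2$. By (C1), any $j$ of the $V$'s have joint entropy $\approx2j$. By (C2),

$$
(V_i,V_j)\text{ determines }U^a_{ij},\qquad (U^a_{ij},V_j)\text{ determines }V_i. \tag{6}
$$

Together with $V_k$, each of the pairs $(U^a_{ij},U^b_{jk})$ and $(U^c_{ik},U^b_{jk})$ therefore determines $(V_i,V_j)$. So each pair has entropy $\gtrsim4$. For a relation $ab=c$, (C3) then gives

$$
(U^a_{ij},U^b_{jk})\text{ determines }U^c_{ik},\qquad (U^c_{ik},U^b_{jk})\text{ determines }U^a_{ij}. \tag{7}
$$

**Drawing the derivation.** Fix a sequence of rewrites from $p$ to $q$. Draw $p$ as a directed edge from a vertex $\alpha$ to a vertex $\omega$. Maintain the current word as a simple directed path from $\alpha$ to $\omega$ along the lower boundary of the drawing.

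Each rewrite attaches a triangle below this path. An expansion $c\to ab$ adds one vertex and two edges. A contraction $ab\to c$ adds one edge. The final path is a single edge labelled $q$.

The result is a planar multigraph without loops. By the five-colour theorem, it has a proper colouring by $[5]$. Since $\alpha$ and $\omega$ are adjacent, we may give them colours $1$ and $2$. Let $L$ be the number of vertices.

**Copying the variables.** For $i=1,\dots,5$ in turn, split the current variables into those that carry the subscript $i$ and the rest. Replace the first group by $L$ copies. Take the copies to be conditionally independent given $K$ and the rest, each with the original conditional law.

This produces variables $V_y$ for $y\in[5]\times[L]$, and variables $U^a_{yy'}$ for $y,y'$ of different colours. At every stage, choosing one copy of each colour gives variables that, jointly with $K$, have the original law. Hence (6) holds for every pair of distinct colours, and (7) for every triple of distinct colours.

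We claim that the $V$'s remain nearly independent, meaning that their joint entropy is $\approx$ twice their number. Suppose this holds before stage $i$. Let $\mathcal R$ be the variables not carrying $i$, and let $\mathcal V$ be the $V$'s among them. By (6), $\mathcal V$ determines $\mathcal R$. Hence

$$
h(V_i\mid\mathcal R)\ge h(V_i\mid\mathcal V)-h(\mathcal R\mid\mathcal V)\gtrsim2 .
$$

After copying, the $V$'s have joint entropy at least $h(\mathcal V)+L\,h(V_i\mid\mathcal R)$. This proves the claim by induction.

Assign to the vertices of the drawing distinct copies of their colours. Every vertex now has a variable $V$, and every labelled edge has a variable $U$.

**Following the derivation.** Suppose an expansion replaces an edge $x\to z$ labelled $c$ by edges $x\to y\to z$ labelled $a,b$. Record the variable $U^b_{yz}$. Let $C$ be the tuple of all recorded variables, and let $r$ be their number.

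By (7) and induction along the derivation, $(U^p_{\alpha\omega},C)$ determines every edge variable. In particular, it determines $U^q_{\alpha\omega}$.

By (6) and the same induction, $(V_\alpha,V_\omega,C)$ determines all $r+2$ vertex variables. Its entropy is thus $\gtrsim2r+4$. Since $h(C)\lesssim2r$ and $h(V_\alpha,V_\omega)\lesssim4$, the mutual information between $C$ and $(V_\alpha,V_\omega)$ is $\approx0$.

By (6), the mutual information between $C$ and $(U^p_{\alpha\omega},U^q_{\alpha\omega})$ is then also $\approx0$. Therefore

$$
h(U^p_{\alpha\omega},U^q_{\alpha\omega})\approx h(U^p_{\alpha\omega},U^q_{\alpha\omega}\mid C)\approx h(U^p_{\alpha\omega}\mid C)\lesssim2 .
$$

For small $\varepsilon$, this contradicts (C4). ∎

### Proof of Theorem 3.3

**The strings.** Given $\Sigma$, let $S$ have latent indices $W=(W_b)_{b\le s}$ and $D=(D_k)_{k\in E_0}$. Let $T$ have latent indices $w=(w_b)_{b\le s}$, $d=(d_k)_{k\in E_0}$ and $z=(z_k)_{k\in E_0}$. The modes are as follows.

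| Modes | $B_v$ | $A_v$ |
|---|---|---|
| $1$ and $2$ | $W,D$ | $w,z$ |
| $3$ and $4$ | $W,D$ | $w,d$ |
| one for each $b$ | $W_b$ | $w_b$ |
| one for each $k$ | $D_k$ | $d_k$ |
| one for each $c$ | $W^c$ | $d$, $z_{F_c}$, and the $w_b$ for the side set of $c$ |

A linear solution gives a code at equal rank: replace the last formula in (4) by $z=D+\sum_c\phi_c(W^c)$. Lemma 2.1 then places $(S,T)$ in the first class.

Conversely, take an $(n,n)$-code with $n\ge2$, and feed it a uniform input. The single-index modes force $w_b$ and $d_k$ to be functions of $W_b$ and $D_k$, respectively. So (5) holds exactly with $\lambda=\log n$, and the rest of that proof gives a $0$-solution.

By Lemma 4.3, it remains to show that an $(n,n)$-code exists whenever $\mathcal Y_n$ is a limit of complex rank-$n$ tensors $\widehat{\mathcal Y}$ of the form (2). We suppress the sequence index.

**Twin modes fix a basis.** Put $N=n^{|B|}$. The factors $\Theta^{(1)},\dots,\Theta^{(4)}$ are $N\times N$ matrices.

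Contract mode $3$ with a vector $f\in\mathbb C^N$, and contract all later modes with all-ones vectors. From $\mathcal Y_n$ we obtain $\operatorname{diag}(f)$. From $\widehat{\mathcal Y}$ we obtain $\Theta^{(1)}\Delta_f\Theta^{(2)\top}$, where $\Delta_f$ is diagonal because $A_1=A_2$.

Taking $f=\mathbf 1$ shows that $\Theta^{(1)}$, $\Delta_{\mathbf 1}$ and $\Theta^{(2)}$ are eventually invertible. Taking $f=(1,\dots,N)$ then gives

$$
\Theta^{(1)}\Delta_f\Delta_{\mathbf 1}^{-1}(\Theta^{(1)})^{-1}\longrightarrow\operatorname{diag}(1,\dots,N).
$$

The columns of $\Theta^{(1)}$ form an eigenbasis of the matrix on the left, and the limit has simple eigenvalues. Rescale these columns, absorb the scales into the core, and pass to a subsequence. Then $\Theta^{(1)}$ converges to a permutation matrix $\Pi_1$. Exchanging the two pairs of modes, we may also assume that $\Theta^{(3)}$ converges to a permutation matrix $\Pi_3$.

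**Reading off the code.** Multiply modes $1$ and $3$ of $\widehat{\mathcal Y}$ by the inverses of their factors. The resulting tensors converge to $\mathcal Y_n$ with those two modes permuted.

Consider the slice at $\sigma\in[n]^{A_1}$ and $\sigma'\in[n]^{A_3}$. It is zero unless $\sigma$ and $\sigma'$ agree on $A_1\cap A_3$. If they agree, they specify a single $u\in[n]^E$, because $A_1\cup A_3=E$. The slice is then

$$
\theta^{(0)}(u)\bigotimes_{v\ne1,3}\theta^{(v)}(\cdot,u_{A_v}).
$$

For $x\in[n]^B$, the slice at $\sigma=\Pi_1^{-1}(x)$ and $\sigma'=\Pi_3^{-1}(x)$ converges to the tensor product of the standard basis vectors indexed by $x_{B_v}$. This limit is nonzero, so $\sigma$ and $\sigma'$ specify some $u(x)$.

For $v\ne1,3$, the line spanned by $\theta^{(v)}(\cdot,u(x)_{A_v})$ converges to the coordinate axis indexed by $x_{B_v}$. Thus $x_{B_v}$ is a function of $u(x)_{A_v}$. The permutations give the same conclusion for $v=1,3$. Hence $x\mapsto u(x)$ is an $(n,n)$-code. ∎

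### Proof of Proposition 6.1

For the first three lower bounds, we use a tensor in $\mathcal M_n(T)$ with identity factors and a generic positive core. After zero rows and columns are deleted, its flattening along $J\mid J^c$ is block diagonal. It has one generic block for each value of the indices in $A_J\cap A_{J^c}$. Its rank is therefore

$$
n^{\min\{|A_J|,\,|A_{J^c}|\}}. \tag{8}
$$

**From $T$ to Tucker.** The lower bound is (8) with $J=\{v\}$.

For the upper bound, use $z_{A_v}$ as the Tucker index of mode $v$. At most one mode has $|A_v|>|A_{-v}|$. For that mode, use $z_{A_{-v}}$ instead, and absorb the core of $T$ and the sum over the remaining indices into its factor. The Tucker core enforces agreement between repeated indices.

**From $T$ to TT.** The lower bound is (8) with $J=\{1,\dots,j\}$.

As $j$ increases, the left unions grow and the right unions shrink. So there is a mode such that the left union is no larger at every cut before it, and the right union is no larger at every cut after it. Place the core at that mode, and let each bond carry the indices of the smaller union.

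**From $T$ to CP.** Fixing $z_{A_{-v}}$ and summing over the other indices gives a nonnegative rank-one tensor. This proves the upper bound.

For the lower bound, let $p_v$ count the indices that occur only in $A_v$. A nonzero term of a nonnegative CP decomposition has a product support inside the support of the tensor. So every index shared by two modes is constant on that support.

Each value of the shared indices leaves a generic tensor of shape $n^{p_1}\times\dots\times n^{p_M}$. By counting dimensions, it needs at least $n^{\sum_vp_v}/\sum_vn^{p_v}$ terms. The total is at least $n^{|E|-\max_vp_v}/M$. Since $|E|-p_v=|A_{-v}|$, the formula follows.

**From CP to $T$.** Let $k=\min_v|A_v|$. The flattening of $\mathcal Y_n$ at a minimizing mode has rank $n$, so $n\le m^k$.

Conversely, choose a prime $m\ge\max\{|E|,n^{1/k}\}$ with $m=O(n^{1/k})$. Represent $x$ by a polynomial of degree less than $k$ over $\mathbb F_m$. Its values at $|E|$ distinct points form a code, since any $k$ of them determine it.

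**From Tucker to $T$.** Write $e_0=\mu([M])$ and $e_v=\max\{\mu(-v),(M-1)/|A_v|\}$.

The rank-$n$ Tucker model contains every nonnegative $n\times\dots\times n$ tensor. If $\mathcal M_m(T)$ does too, Sard's theorem gives a point at which the differential of (2) is onto. At that point, the derivative with respect to some single factor has rank at least $n^M/(M+1)$.

Suppose this factor does not belong to a mode in $J$. Then the image of its derivative lies in the tensor product of $\mathbb R^{n^{M-|J|}}$ with the span of the $m^{|A_J|}$ vectors $\bigotimes_{u\in J}\theta^{(u)}(\cdot,z_{A_u})$. So its rank is at most $m^{|A_J|}n^{M-|J|}$. For the factor of mode $v$, the rank is also at most $nm^{|A_v|}$. Together these bounds give $m=\Omega(n^{\min\{e_0,e_1,\dots,e_M\}})$.

For the upper bound, let $e$ be one of $e_0,\dots,e_M$, and choose $L$ so that $eL$ is an integer. Write each Tucker index as $L$ digits in base $\lceil n^{1/L}\rceil$. Give each latent index of $T$ room for $eL$ digits.

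If $e=e_0$, Hall's theorem places the digits of every mode $u$ in distinct slots of $A_u$, with no slot used twice. The core of $T$ then stores the Tucker core.

If $e=e_v$, place the digits of the modes $u\ne v$ in the same way. Then copy those that lie outside $A_v$ into free slots of $A_v$. They fit because $e|A_v|\ge M-1$. The factor of mode $v$ stores the Tucker core contracted with its $v$th factor matrix.

In both cases, the core of $T$ is supported on the valid encodings, and $m=O(n^e)$. ∎
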